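# THE ANCHORING THRESHOLD FOR CONSTANT-STEP FORWARD-BACKWARD ALGORITHMS BEYOND INVERSE-STRONG MONOTONICITY IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ceng, Hu and Wong studied equilibrium problems governed by inverse-strongly monotone mappings. Their algorithm converges strongly for vanishing nonsummable anchoring weights and weakly for summable ones. We show that a different dichotomy holds beyond inverse-strong monotonicity. Let $A$ be monotone and $L$-Lipschitz on a whole Hilbert space, and suppose that its compression to every plane satisfies $\operatorname{curl}^2\le4L\operatorname{div}$. Consider the forward-backward algorithm with constant step $\lambda\le\varepsilon_0/L$ and anchoring weights $\theta/(n+1)$, $0\le\theta\le1$. It converges strongly for every solvable problem if $\theta\ge K\lambda L$, while in infinite dimensions it can be unbounded if $\theta<c_0\lambda L$. Here $\varepsilon_0,c_0,K$ are positive absolute constants. Without the anchor, the residuals tend to zero, and the worst-case order of the smallest of the first $n$ residuals is $n^{-1/2+\Theta(\lambda L)}$. Nevertheless, even bounded iterates need not converge weakly. Among monotone Lipschitz mappings, the planar condition with some constant is also necessary for the positive results.

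*Key words and phrases:* Generalized mixed equilibrium problem, forward-backward algorithm, inverse-strongly monotone mapping, anchoring, strong and weak convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection. For a mapping $A:H\to H$, put
$$q(x,y)=\langle Ax-Ay,x-y\rangle .$$
Then $A$ is monotone if $q\ge0$, and $\alpha$-inverse-strongly monotone, for $\alpha>0$, if $q(x,y)\ge\alpha\|Ax-Ay\|^2$.

Given $f:C\times C\to\mathbf R$ and $\varphi:C\to\mathbf R$, the generalized mixed equilibrium problem of Peng and Yao [2] asks for $z\in C$ such that
$$f(z,y)+\varphi(y)-\varphi(z)+\langle Az,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
We denote its solution set by $Z$ and the resolvent of $(f,\varphi)$ by $T_\lambda$. For $\varphi=0$, this is the problem of Takahashi and Takahashi [3]. For $f=\varphi=0$, it is the classical variational inequality, and $T_\lambda=P_C$.

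Building on work of Plubtieng and Kumam [4], Ceng, Hu and Wong replaced $A$ by a perturbed mapping $A+B$. In abridged form, their result is the following.

**Theorem CHW** ([1, Theorems 3.1 and 3.2]). *Let $A,B$ be inverse-strongly monotone. Let $S_n:C\to C$ be nonexpansive mappings with a common fixed point that solves the perturbed problem. Under the control conditions of [1] on the parameters and on $\{S_n\}$, the sequence*
$$y_n=T_{\lambda_n}(x_n-\lambda_n(A+B)x_n),\qquad x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_ny_n+\delta_nS_ny_n$$
*converges to a common solution. The convergence is strong if $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and weak if $\sum\alpha_n<\infty$.*

Inverse-strong monotonicity makes the forward step nonexpansive, and it is the usual hypothesis for such algorithms [5, 6]. Other analyses use strong monotonicity, or transfer monotonicity between the operators, to make the whole iteration contractive or averaged [7, 8]. General monotone Lipschitz mappings are handled by correction terms [9, 10], or by anchoring with vanishing steps; see [11] for recent rates.

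We ask for which mappings an uncorrected forward step of constant length works in Hilbert space, and how much anchoring it needs. We study the basic algorithm
$$x_{n+1}=T_\lambda\big(\alpha_nu+(1-\alpha_n)x_n-\lambda Ax_n\big),\qquad\alpha_n=\frac{\theta}{n+1},\tag{1.2}$$
where $x_1,u\in H$ and $0\le\theta\le1$. For $\theta=0$ it is the forward-backward algorithm.

For $c,w,w'\in H$, define a vector field on $\mathbf R^2$ by
$$F(s,t)=\big(\langle A(c+sw+tw'),w\rangle,\ \langle A(c+sw+tw'),w'\rangle\big).\tag{1.3}$$
For $L>0$, write $A\in\mathcal P(L)$ if $A:H\to H$ is monotone and $L$-Lipschitz and, for every $c$ and every orthonormal pair $w,w'$,
$$(\operatorname{curl}F)^2\le4L\operatorname{div}F\quad\text{almost everywhere}.\tag{1.4}$$
These classes include all inverse-strongly monotone mappings on $H$, and the saddle mappings of smooth strongly convex-concave functions (Remark 2.1). The mapping $A(s,t)=(s+t,-s)$ belongs to $\mathcal P(2)$, although $I-\lambda A$ is not nonexpansive for any $\lambda>0$.

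Suppose that $A\in\mathcal P(L)$, $Z\ne\emptyset$ and $\lambda L\le\varepsilon_0$. Under the standard assumptions on $(f,\varphi)$ recalled in Section 2, we prove the following.

1. If $\theta\ge K\lambda L$, then $x_n\to P_Zu$ in norm (Theorem 3.1).
2. If $\theta=0$, then $x_{n+1}-x_n\to0$ and $\sum_{j\le n}\|x_{j+1}-x_j\|^2=O(n^{K\lambda L})$, with constants independent of the dimension (Theorem 3.2).
3. In infinite dimensions, the order $\lambda L$ is optimal both in the threshold and in the exponent. A single mapping $A$ shows this for all small steps. It also gives bounded unanchored orbits with no weak limit (Theorem 3.3).

Conversely, among monotone Lipschitz mappings, membership in some $\mathcal P(L)$ is necessary for either convergence statement to hold for all problems and all small steps (Theorem 3.4). Thus, on the largest admissible class, the boundary is no longer the summability of $\alpha_n$. It lies at weights of order $\lambda L/n$.

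The counterexample rules out a proof by Fejér monotonicity. Instead we compare an orbit with all its time shifts, an idea related to the multipliers of Zames and Falb [12]. We combine these comparisons over dyadic scales, as in Marchaud's inequality for finite differences. We also use a monotone version of Bruck's approximate affinity lemma [13], obtained from the transportation formula of [14]. Slowly travelling curves occur in the counterexamples to norm convergence in [15, 16], whose orbits remain bounded and converge weakly.

## 2. Preliminaries and Notations

The notation $X\lesssim Y$ means that $X$ is at most an absolute constant times $Y$. As in [1], we assume that $\varphi$ is convex and lower semicontinuous, and that:

- (H1) $f(x,x)=0$;
- (H2) $f(x,y)+f(y,x)\le0$;
- (H3) $f(\cdot,y)$ is weakly upper semicontinuous;
- (H4) $f(x,\cdot)$ is convex and lower semicontinuous;
- (H5) for all $x\in H$ and $\lambda>0$, some $y\in C$ makes
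$$f(w,y)+\varphi(y)-\varphi(w)+\lambda^{-1}\langle y-w,w-x\rangle\tag{2.1}$$
negative for all $w\in C$ outside a bounded set.

**Lemma 2.1** ([17]; see [1, Lemma 2.4]). *For every $x\in H$ and $\lambda>0$, exactly one point $w=T_\lambda x\in C$ makes (2.1) nonnegative for all $y\in C$.*

For $x\in C$, put
$$Mx=\{g\in H:f(x,y)+\varphi(y)-\varphi(x)\ge\langle g,y-x\rangle,\ \forall y\in C\},$$
and put $Mx=\emptyset$ elsewhere. Then $M$ is monotone, $T_\lambda=(I+\lambda M)^{-1}$ and $Z=(A+M)^{-1}0$. By Minty's theorem, $M$ is maximal. Proposition 3.1 and Theorems 3.1 and 3.2 hold for every maximal monotone $M$.

We use the following standard facts [18]. A maximal monotone operator has a closed convex zero set and a sequentially weak-strong closed graph. If its range is bounded, its domain is $H$. It remains maximal after adding a monotone Lipschitz mapping on $H$, or the normal cone $\partial\iota_D$ of a closed ball $D$ whose interior meets its domain.

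**Remark 2.1.** We have $\lambda\mathcal P(L)=\mathcal P(\lambda L)$. By Cauchy-Schwarz, $\mathcal P(L)+\mathcal P(L')\subset\mathcal P(L+L')$.

A monotone $L$-Lipschitz mapping $A$ lies in $\mathcal P(L)$ if it differs by a gradient from a mapping $A_1$ with $\|A_1x-A_1y\|^2\le2Lq(x,y)$. Indeed, the planar fields of $A$ and $A_1$ have the same curl, and the Jacobian of the latter has squared Frobenius norm at most $2L\operatorname{div}F$. In particular, $\alpha$-inverse-strongly monotone mappings lie in $\mathcal P(1/\alpha)$.

Now let $\Phi$ have an $\ell$-Lipschitz gradient and be $\sigma$-strongly convex in its first variable and concave in its second. For $A=(\nabla_1\Phi,-\nabla_2\Phi)$, adding the four gradient inequalities gives
$$q((x,y),(x',y'))\ge\sigma\|x-x'\|^2+\tfrac1{2\ell}\|\nabla_2\Phi(x,y)-\nabla_2\Phi(x,y')\|^2 .$$
The choice $A_1=(0,-2\nabla_2\Phi)$ then shows that $A\in\mathcal P(6\ell^2/\sigma)$.

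**Lemma 2.2.** *If $A\in\mathcal P(L)$, then for arbitrary $c,w,w'$ the field (1.3) satisfies*
$$(\operatorname{curl}F)^2\le4L(\|w\|^2+\|w'\|^2)\operatorname{div}F\quad\text{a.e.}$$

*Proof.* The assertion is invariant under rotations of the $(s,t)$-plane, so we may assume $w\perp w'$. If either vector vanishes, so does the curl. Otherwise, compare $F$ with the field of the normalized pair. The curl is multiplied by $\|w\|\|w'\|$. The two nonnegative terms of the divergence are multiplied by $\|w\|^2$ and $\|w'\|^2$. Now apply (1.4). ∎

For linear $A$, this says that the complex numerical range lies in a parabola. The next lemma is our substitute for inverse-strong monotonicity.

**Lemma 2.3.** *Let $A\in\mathcal P(L)$, let $x_1,\dots,x_m\in H$, and put $Q=\max_{i,j}q(x_i,x_j)$. For $\xi\in\mathbf R^m$, write $x_\xi=\sum\xi_ix_i$ and $a_\xi=\sum\xi_iAx_i$. If $\xi,\eta$ have coordinate sum zero and $\ell^1$-norm at most $8$, then*
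$$|\langle a_\xi,x_\eta\rangle|\lesssim\sqrt{LQ}\,(\|x_\xi\|+\|x_\eta\|).$$

*Proof.* After scaling, both $\ell^1$-norms are at most $1/4$. Put $r=\|x_\xi\|+\|x_\eta\|$. For a probability vector $\nu$, a point $w$, and vectors $\zeta,\zeta'$ of sum zero, expansion gives
$$\langle a_\nu-Aw,x_\nu-w\rangle=\sum_i\nu_iq(x_i,w)-\frac12\sum_{i,j}\nu_i\nu_jq(x_i,x_j)\ge-\frac Q2,\tag{2.2}$$
$$\langle a_\zeta,x_{\zeta'}\rangle+\langle a_{\zeta'},x_\zeta\rangle=-\sum_{i,j}\zeta_i\zeta'_jq(x_i,x_j).\tag{2.3}$$
For $w=x_\nu+(a_\nu-Ax_\nu)/(2L)$, the left side of (2.2) is at most $-\|a_\nu-Ax_\nu\|^2/(4L)$. Hence
$$\|a_\nu-Ax_\nu\|\le\sqrt{2LQ}.\tag{2.4}$$

Fix a probability vector $\nu\ge2|\xi|+2|\eta|$, and form $F$ from $c=x_\nu$ and the pair $x_\xi,x_\eta$. For $s^2+t^2=1$, put $\zeta=s\xi+t\eta$. Apply (2.2) to the probability vector $\nu+2\zeta$ and the point $x_{\nu+\zeta}$. With (2.3), this gives
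$$\langle Ax_{\nu+\zeta}-a_\nu,x_\zeta\rangle\le Q/2+2\langle a_\zeta,x_\zeta\rangle\le Q.$$
So the flux of $F$ through the unit circle is at most $2\pi Q$. By Green's theorem, Lemma 2.2 and Cauchy-Schwarz, its circulation has modulus $\lesssim\sqrt{LQ}\,r$.

By (2.4), the same bound holds after $Ax_{\nu+\zeta}$ is replaced by $a_{\nu+\zeta}$. The resulting field is affine, and computing its circulation gives
$$|\langle a_\xi,x_\eta\rangle-\langle a_\eta,x_\xi\rangle|\lesssim\sqrt{LQ}\,r.$$
Finally, (2.4) gives $\|a_\xi\|+\|a_\eta\|\lesssim Lr+\sqrt{LQ}$. Together with (2.3), this yields
$$|\langle a_\xi,x_\eta\rangle+\langle a_\eta,x_\xi\rangle|\lesssim\min\{Q,Lr^2\}+\sqrt{LQ}\,r\lesssim\sqrt{LQ}\,r.$$
Add the last two estimates. ∎

For a sequence $y$, put $(Ey)_n=y_{n+1}$ and $\delta_k=E^k-I$. We also put $\delta_\infty=I$. The letters $h,\bar h,N,N',U$ always denote elements of $\{1,2,4,\dots\}$.

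**Lemma 2.4.** *There are polynomials $p_h,r_h$ of degree at most two, with coefficients of modulus $\lesssim1/h$, such that for every $\bar h$,*
$$\delta_1=\sum_{h<\bar h}\delta_h^4\,r_h(E^h)+\delta_{\bar h}\,p_{\bar h}(E^{\bar h}).$$

*Proof.* Let $\pi_h(\zeta)=(\zeta-1)p_h(\zeta)$ be the cubic Taylor polynomial of $\zeta^{1/h}-1$ at $1$. Its coefficients have modulus $\lesssim1/h$, and $\pi_1(\zeta)=\zeta-1$. The polynomial $\pi_h(\zeta)-\pi_{2h}(\zeta^2)$ has degree at most six and vanishes to order at least four at $1$. Write it as $(\zeta-1)^4r_h(\zeta)$, substitute $\zeta=E^h$, and sum. ∎

## 3. Convergence and Divergence Theorems

Let $\{x_n\}$ satisfy (1.2), and fix $z\in Z$. Translating the space and moving the constant $Az$ from $A$ to $M$, we arrange that
$$z=0,\qquad A0=0,\qquad0\in M0.$$
If $\theta=0$, we take $u=0$. Put $\varepsilon=\lambda L$, $a_n=\lambda Ax_n$, $v_n=x_{n+1}-x_n$ and $I_N=\{N,\dots,2N-1\}$. Define
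$$\rho_N=\max_{n\in I_N}\|x_n\|^2,\qquad V_N=\sum_{n\in I_N}\big(\|v_n\|^2+2\langle a_n,x_n\rangle\big),$$
$$\beta_N=N^{-1/8}\|u\|^2+\max_{n\in I_N}\langle u,x_n\rangle_+ .$$
For a nonnegative family $Y=(Y_N)$, write
$$Y_N^*=\sum_{N/4\le N'\le4N}Y_{N'},\qquad\widehat Y_N=\sup_{N'}\ \min\{N/N',N'/N\}^2\,Y_{N'} .$$
Set $\omega=\widehat{\rho+\beta}$. Then $\widehat\omega=\omega$, and consecutive values of $\omega$ differ by a factor of at most four.

**Proposition 3.1.** *Let $A\in\mathcal P(L)$, let $\varepsilon$ be below a suitable absolute constant, and suppose that $\{x_n\}$ is bounded. Then, for every $U$,*
$$\max_{n\in I_U}\|v_n\|^2\lesssim U^{-1/8}\omega_U\tag{3.1}$$
*and*
$$\begin{aligned}\rho_U+\sum_{N<U}\Big(\frac NU\Big)^\theta V_N\lesssim{}&U^{-\theta}\|x_1\|^2+\sqrt\varepsilon\,\omega_U\\&+\sum_{N\le U}\Big(\frac NU\Big)^\theta\Big[(\varepsilon+\sqrt\varepsilon N^{-1/64})\omega_N+\theta\beta_N\Big].\end{aligned}\tag{3.2}$$

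*Proof.* There are five steps.

**Step 1.** *Comparison of the orbit with its shifts.*

For $k\in\{1,2,\dots,\infty\}$, put $y=\delta_kx$, $b=\delta_ka$, $e_n=\alpha_n(u-x_n)$ and
$$d_n^k=\|\delta_kv_n\|^2+2\langle b_n,y_n\rangle .$$
Both summands are nonnegative. Since $e_n-v_n-a_n\in\lambda Mx_{n+1}$ and $0\in M0$, monotonicity of $M$ gives
$$\|y_{n+1}\|^2-\|y_n\|^2+d_n^k\le-2\langle b_n,\delta_1y_n\rangle+2\langle\delta_ke_n,y_{n+1}\rangle.\tag{3.3}$$

Define $\mu_N(k)=(k/\sqrt N)^{1/2}+k^4/N^3$ for finite $k$, and $\mu_N(\infty)=1$. Put
$$X_N=\rho_N+\max_{k\in\{1,\dots,N,\infty\}}\frac1{\mu_N(k)}\sum_{n\in I_N}d_n^k .$$
Then $V_N\le X_N$. Boundedness of the orbit gives $X_N=O(N^{5/4})$.

Fix $N\ge N_0:=2^{24}$, and omit the subscript $N$ when convenient. Let $\bar h$ be the largest power of two not exceeding $N^{3/4}$, so that $\bar h\le N/64$. For $h\le\bar h$ and $k\in\{1,\dots,N,\infty\}$, write $s=h/\sqrt N$ and $t=k/\sqrt N$. Note that $\mu(h)\le2s^{1/2}$.

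Let $W=[N/4,6N]$. For a sequence formed from $x$ by differences, let $[\,\cdot\,]$ be the $\ell^2$-norm of those terms which involve only indices in $W$. With the convention $x_{n+\infty}=0$, every lag $j\in\{1,2,\dots,\infty\}$ satisfies
$$\sum_n\lambda q(x_n,x_{n+j})\lesssim\mu(j)X^*,\tag{3.4}$$
where all finite indices are restricted to $W$. For $j\le N/4$ and for $j=\infty$, this follows from the definition of $X$. For the other lags, the left side is $\lesssim N\rho^*$, while $\mu(j)\ge N/256$.

The triangle inequality gives
$$[y]\le k[v],\qquad[\delta_h^2y]\le2\min\{h,k\}[\delta_hv],\qquad[\delta_h^2y]\le4[y],$$
the first of these for finite $k$. Therefore
$$[y]^2\lesssim N\min\{t^2V^*,\rho^*\},\qquad\frac{[\delta_h^2y]}h\lesssim\sqrt{X^*}\min\{s^{1/4},ts^{-3/4},s^{-1}\},\tag{3.5}$$
where the entries containing $t$ are omitted if $k=\infty$. Also,
$$\max_{n,n+1\in W}\|v_n\|^2\le[v]^2/N+2[v][\delta_1v]\lesssim N^{-1/8}X^*.\tag{3.6}$$

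**Step 2.** *If $\phi$ is supported in $[N/2,3N]$, $|\phi_n|\le1$ and $|\phi_{n+1}-\phi_n|\le2/N$, then*
$$\Big|\sum_n\phi_n\langle b_n,\delta_1y_n\rangle\Big|\lesssim\sqrt\varepsilon\,\mu(k)X^*.\tag{3.7}$$

Indeed, insert Lemma 2.4, and move two factors $\delta_h$ onto $\phi b$ by summation by parts. We have
$$\delta_h^2(\phi b)_n=\phi_n\delta_h^2b_n-2(\phi_{n+h}-\phi_n)b_{n+h}+(\phi_{n+2h}-\phi_n)b_{n+2h}.$$
Consequently, without yet using the slope of $\phi$,
$$\Big|\sum_n\phi_n\langle b_n,\delta_1y_n\rangle\Big|\lesssim\sum_{h<\bar h}(P_h+R_h)+R,\tag{3.8}$$
where
$$\begin{aligned}P_h&=\frac1h\sum_{j=2}^4\sum_n|\phi_n|\,|\langle\delta_h^2b_n,\delta_h^2y_{n+jh}\rangle|,\\R_h&=\frac1h\sum_{i=1}^2\sum_{j=2}^4\sum_n|\phi_{n+ih}-\phi_n|\,|\langle b_{n+ih},\delta_h^2y_{n+jh}\rangle|,\\R&=\frac1{\bar h}\sum_{j=0}^2\sum_n|\phi_n|\,|\langle b_n,\delta_{\bar h}y_{n+j\bar h}\rangle|.\end{aligned}$$

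Lemma 2.3, for $\lambda A\in\mathcal P(\varepsilon)$, applies to each inner product. The points involved are among $x_{n+ih}$ and $x_{n+ih+k}$, $0\le i\le6$, and all their finite indices lie in $W$. By (3.4), the corresponding quantities $Q_n$ satisfy $\sum_nQ_n\lesssim(s^{1/2}+\mu(k))X^*$. Put
$$\Lambda_h=\sqrt{\varepsilon X^*}\,\big(s^{1/4}+\mu(k)^{1/2}\big).$$
Cauchy-Schwarz gives
$$P_h\lesssim\Lambda_h[\delta_h^2y]/h,\qquad R\lesssim\Lambda_{\bar h}[y]/\bar h.\tag{3.9}$$
The slope bound similarly gives $R_h\lesssim\Lambda_h[y]/N$. Since $(\log N)/N\lesssim1/\bar h$, the sum of the $R_h$ obeys the bound for $R$. By (3.5), that bound is $\lesssim\sqrt\varepsilon\mu(k)X^*$.

It remains to sum the $P_h$, using (3.5). If $t\le1$, then $t^{1/2}\le\mu(k)\le2t^{1/2}$ and
$$\sum_h(s^{1/4}+t^{1/4})\min\{s^{1/4},ts^{-3/4}\}\lesssim t^{1/2}.$$
If $1<t\le\infty$, then $\mu(k)\ge1$ and
$$\sum_h(s^{1/4}+\mu(k)^{1/2})\min\{s^{1/4},s^{-1}\}\lesssim\mu(k).$$
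This proves (3.7).

**Step 3.** *We have $X_N\lesssim\omega_N$ for all $N$.*

Indeed, choose $\phi\ge0$ as in Step 2 and equal to $1$ on $I_N$. Multiply (3.3) by $\phi_n$ and sum. The telescoping terms have modulus at most $2[y]^2/N$.

For finite $k$,
$$\delta_ke_n=-\alpha_ny_n+(\alpha_{n+k}-\alpha_n)(u-x_{n+k}).$$
Hence the last term of (3.3) contributes $\lesssim[y]^2/N+(k/N)(\|u\|^2+\rho^*)$. Since $k/N\le N^{-1/4}\mu(k)$, we obtain, for $1\le k\le N$,
$$\sum_{n\in I_N}d_n^k\lesssim\min\{t^2V^*,\rho^*\}+\mu(k)\big(\sqrt\varepsilon X^*+N^{-1/8}\omega\big).\tag{3.10}$$
For $k=\infty$, the same summation gives $V_N\lesssim\omega+\sqrt\varepsilon X^*$.

The minimum in (3.10) is at most $\mu(k)(X^*)^{1/4}(\rho^*)^{3/4}$. For small $\varepsilon$, Young's inequality therefore yields
$$X_N\le\tfrac1{100}X_N^*+K_1\omega_N$$
with an absolute constant $K_1$. After enlarging $K_1$, this also holds for $N<N_0$, because there $X_N\lesssim\rho_N+\rho_{2N}$.

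Now $\widehat X$ is finite, and $\widehat{X^*}\le41\widehat X$. Thus $\widehat X\le0.41\widehat X+K_1\omega$, which proves the claim. Estimate (3.1) follows from (3.6), and is immediate for $U<N_0$.

**Step 4.** *Put $\widetilde V_N=\sum_{N/16\le N'\le16N}V_{N'}$. If $\phi$ vanishes outside $I_N$ and has total variation at most $2$ on $\mathbf Z$, then*
$$\Big|\sum_n\phi_n\langle a_n,v_n\rangle\Big|\lesssim\sqrt{\varepsilon\widetilde V_N\omega_N}+(\varepsilon+\sqrt\varepsilon N^{-1/64})\omega_N.\tag{3.11}$$

Indeed, if $N<4N_0$ or $\omega=0$, this follows from $\|a_n\|\le\varepsilon\|x_n\|$. Otherwise, put $\eta=(\widetilde V_N/\omega)^{1/2}\lesssim1$, and use (3.8) with $k=\infty$.

The coefficients of $\delta_h^2$ already sum to zero. So the application of Lemma 2.3 to $P_h$ does not need the origin, and involves only the lags $h,\dots,6h\le N/4$. Applying (3.10) on the five blocks covering $W$, we get
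$$\sum_nQ_n\lesssim\omega\big(\min\{s^2\eta^2,1\}+(\sqrt\varepsilon+N^{-1/8})s^{1/2}\big).$$
Also $[\delta_h^2x]/h\lesssim\sqrt\omega\min\{\eta,s^{-1}\}$. Hence
$$\begin{aligned}\sum_hP_h&\lesssim\sqrt\varepsilon\,\omega\sum_h\big(\min\{s\eta,1\}+(\varepsilon^{1/4}+N^{-1/16})s^{1/4}\big)\min\{\eta,s^{-1}\}\\&\lesssim\sqrt\varepsilon\,\omega\big(\eta+(\varepsilon^{1/4}+N^{-1/16})\eta^{3/4}\big).\end{aligned}$$
This has the required size, since $\varepsilon^{3/4}\eta^{3/4}\le\sqrt\varepsilon\eta+\varepsilon$. By (3.9), we also have $R\lesssim\sqrt\varepsilon N^{-3/16}\omega$.

The sequence $\phi_{n+ih}-\phi_n$ has $\ell^1$-norm $\lesssim h$ and $\ell^2$-norm $\lesssim\sqrt h$. Lemma 2.3, Cauchy-Schwarz and $s\le h^{1/3}$ give
$$R_h\lesssim\Lambda_h\sqrt{\omega/h}\lesssim\sqrt\varepsilon\,\omega h^{-1/3}.$$
On the other hand, $\|a_n\|\le\varepsilon\|x_n\|$ and (3.6) give $R_h\lesssim\varepsilon\omega hN^{-1/16}$. Use the second bound for $h\le N^{3/64}$ and the first for larger $h$. Then $\sum_hR_h\lesssim\sqrt\varepsilon N^{-1/64}\omega$, and (3.11) follows.

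**Step 5.** *Proof of (3.2).*

Put $w_1=1$ and $w_{n+1}=w_n/(1-\alpha_n)$, so that $n^\theta\lesssim w_n\lesssim n^\theta$. In (3.3) with $k=\infty$, use $2\langle x_n,x_{n+1}\rangle\ge\|x_n\|^2-\|v_n\|^2$ and $\alpha_n\le1/2$. We obtain
$$w_{n+1}\|x_{n+1}\|^2-w_n\|x_n\|^2+\tfrac12w_{n+1}d_n^\infty\le2w_{n+1}\big(\alpha_n\langle u,x_{n+1}\rangle-\langle a_n,v_n\rangle\big).$$
Choose $m\in I_U$ attaining $\rho_U$, and sum over $n<m$. Applying (3.11) on each block gives
$$\begin{aligned}U^\theta\rho_U+\sum_{N<U}N^\theta V_N\lesssim{}&\|x_1\|^2+\sum_{N\le U}N^\theta\sqrt{\varepsilon\widetilde V_N\omega_N}\\&+\sum_{N\le U}N^\theta\big[(\varepsilon+\sqrt\varepsilon N^{-1/64})\omega_N+\theta\beta_N\big].\end{aligned}$$
In the first sum on the right, the terms with $N\ge U/16$ are $\lesssim U^\theta\sqrt\varepsilon\omega_U$, by Step 3. In the other terms, $\widetilde V_N$ involves only blocks below $U$. Bound their square roots by $\kappa\widetilde V_N+\varepsilon\omega_N/\kappa$. For a small absolute $\kappa$, the terms containing $\widetilde V_N$ are absorbed on the left. This gives (3.2). ∎

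The next two theorems use the same absolute constants $K$ and $\varepsilon_0$. We first choose $K$ large and then $\varepsilon_0$ small, with $K\varepsilon_0\le1/16$.

**Theorem 3.1.** *Let $A\in\mathcal P(L)$, $Z\ne\emptyset$, $0<\lambda L\le\varepsilon_0$ and $K\lambda L\le\theta\le1$. Then, for all $x_1,u\in H$, the sequence (1.2) converges strongly to $P_Zu$.*

*Proof.* Normalize at $z=P_Zu$. Since $\sum_{N\le U}(N/U)^\theta\lesssim1/\theta$, the coefficients of the $\omega$'s in (3.2) have sum $\lesssim\sqrt\varepsilon+\varepsilon/\theta$. We choose $K$ and $\varepsilon_0$ so that this sum, including the implied constant, is at most $1/2$.

Suppose first that $r=\sup_n\|x_n\|$ is finite. Then $\beta_N\le\|u\|^2+r\|u\|$, and (3.2) gives $r^2\lesssim\|x_1\|^2+\|u\|^2+r\|u\|$. Hence $r\lesssim\|x_1\|+\|u\|$.

In general, fix $m$ and a closed ball $D$ centred at $0$ that contains $x_1,\dots,x_m$ in its interior. Replacing $M$ by $M+\partial\iota_D$ preserves these iterates and the solution $0$, and makes the orbit bounded. The bound just obtained is independent of $m$. So the original orbit is bounded too.

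By (3.1), $v_n\to0$. Therefore
$$\lambda(A+M)x_{n+1}\ni e_n-v_n+a_{n+1}-a_n\to0,$$
and every weak cluster point lies in $Z$. Since $P_Zu=0$, it follows that $\limsup\langle u,x_n\rangle\le0$. Thus $\beta_N\to0$ and $\limsup\omega_N\le\limsup\rho_N$. Letting $U\to\infty$ in (3.2), we find $\limsup\rho_U\le\frac12\limsup\rho_U$. Hence $x_n\to0$. ∎

**Theorem 3.2.** *Let $A\in\mathcal P(L)$, $z\in Z$, $0<\lambda L\le\varepsilon_0$ and $\theta=0$. Then, for all $n$,*
$$\|x_n-z\|^2+\sum_{j\le n}\big(\|x_{j+1}-x_j\|^2+\lambda q(x_j,z)\big)\lesssim n^{K\lambda L}\|x_1-z\|^2,\tag{3.12}$$
$$\|x_{n+1}-x_n\|^2\lesssim n^{-1/16}\|x_1-z\|^2.$$
*In particular, $\min_{j\le n}\|x_{j+1}-x_j\|\lesssim n^{(K\lambda L-1)/2}\|x_1-z\|$.*

*Proof.* Normalize at $z$. By the preceding truncation, we may assume that the orbit is bounded. Put $\gamma=K\varepsilon$ and $Y=\sup_NN^{-\gamma}\rho_N<\infty$. Here $\beta=0$, so $\omega_N\le YN^\gamma$. By (3.2),
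$$\rho_U+\sum_{N<U}V_N\lesssim\|x_1\|^2+(\sqrt\varepsilon+\varepsilon/\gamma)YU^\gamma.$$
For large $K$ and small $\varepsilon_0$, this gives $Y\lesssim\|x_1\|^2$. Substituting back proves (3.12). The second estimate follows from (3.1) and $\gamma\le1/16$. ∎

We now show that the power of $n$ in (3.12), and the lower bound on $\theta$, cannot be removed.

**Theorem 3.3.** *There is an absolute constant $c_0>0$ with the following property. Let $H$ be separable and infinite-dimensional, and let $L>0$. Then there is $A\in\mathcal P(L)$ such that, for every $0<\lambda<1/(2L)$, the statements below hold with $C=H$, $\varphi=0$, $u=0$ and $0\in Z$.*

*(a) For every $\theta\in[0,1]$, there are a bifunction satisfying (H1)-(H5), a starting point, and constants $b_1,b_2>0$ for which*
$$\|x_n\|\sim b_1n^{c_0\lambda L-\theta},\qquad\|x_{n+1}-x_n\|\sim b_2n^{c_0\lambda L-\theta-1/2}.$$

*(b) For $\theta=0$, there are a bifunction satisfying (H1)-(H5) and a starting point for which $\{x_n\}$ is bounded but not weakly convergent.*

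*Proof.* By scaling, it suffices to treat one value $L=L_0\ge1$. Take $H=L^2(\mathbf R;\mathbf R^2)$, and let $J(\xi_1,\xi_2)=(-\xi_2,\xi_1)$.

**Step 1.** *Construction of $A$.*

Choose a smooth $2\pi$-periodic function $\psi$ that vanishes on $[0,\pi/2]$ and satisfies $\int_0^{2\pi}(\psi^2-\psi'^2)=2\pi$. This is possible because the complementary arc is longer than $\pi$. Choose a periodic $\chi$ with $\chi'=1+\psi'^2-\psi^2$. For $\xi\in\mathbf R^2$ with polar angle $\vartheta$, put
$$B\xi=\psi(\vartheta)^2\xi+\chi(\vartheta)J\xi,\qquad B0=0.$$
This mapping is Lipschitz and positively homogeneous. In the polar frame, the symmetric part of its Jacobian is
$$\begin{pmatrix}\psi^2&\psi\psi'\\\psi\psi'&1+\psi'^2\end{pmatrix}.$$
So $B$ is monotone and $\operatorname{div}B\ge1$. Moreover, $\langle B\xi,\xi\rangle=0$ on the first quadrant.

Put $b=1+\operatorname{Lip}B$. For $0\le\ell\le1$, the mapping $\ell J+\ell^2B$ has curl of modulus at most $2b\ell$ and divergence at least $\ell^2$. It therefore belongs to $\mathcal P(b^2)$.

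For a constant $c\in(0,1]$ to be fixed in Step 2, let $\ell(s)=c/s$ if $s\ge1$, and $\ell(s)=0$ otherwise. Define
$$(Ax)(s)=\ell(s)Jx(s)+\ell(s)^2B(x(s)).$$
A field (1.3) of $A$ is the integral over $s$ of the corresponding pointwise fields. Their Lipschitz constants are integrable, so weak derivatives pass under the integral. Lemma 2.2 and Cauchy-Schwarz give $A\in\mathcal P(L_0)$, with $L_0=2b^2$ independent of $c$.

**Step 2.** *Choice of a profile.*

Let $\zeta(s)=\exp(-1/(1-s^2))$ for $|s|<1$, and $\zeta(s)=0$ otherwise. Put $\Gamma(s)=\zeta(s)(1,2+s)$. A subscript denotes translation, so $\Gamma_\tau=\Gamma(\cdot-\tau)$. We have
$$\langle B\Gamma,\Gamma\rangle=0,\qquad-\langle J\Gamma',\Gamma\rangle=\int\zeta^2>0.$$
Fix $\kappa\in(0,1)$ so small that $\langle G,\Gamma\rangle>0$ for both functions
$$G=\tfrac12\kappa^2\Gamma''-\kappa J\Gamma'-j\kappa^2\Gamma,\qquad j\in\{0,1\}.$$

Put $k(d)=\langle\Gamma_d,\Gamma\rangle$ and $\Phi_Y(d)=\langle Y_d-Y,\Gamma_d-\Gamma\rangle$. There are $c_1,c_2,c_3>0$ such that, for $0\le d\le3$,
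$$-dk'(d)\ge c_1d^2k(d),\qquad\Phi_{B\Gamma}(d)\le c_2d^2k(d),\qquad\Phi_G(d)\ge c_3d^2-c_2d^2k(d).\tag{3.13}$$

Indeed, both components of $\Gamma$ are log-concave, and convolution preserves log-concavity. Their autocorrelations $k_i$ are therefore even and log-concave. They are positive exactly on $(-2,2)$, and $k_i''(0)<0$. So $-k_i'/k_i$ is nondecreasing on $[0,2)$ and has positive derivative at $0$. This proves the first inequality.

Both functions $\Phi$ are $O(d^2)$. Also $|\Phi_{B\Gamma}|=O(k)$, since $|B\Gamma|=O(\zeta)$ and $\langle B\Gamma,\Gamma\rangle=0$. This proves the second inequality. The third follows by continuity, because $\Phi_G(d)=2\langle G,\Gamma\rangle>0$ for $d\ge2$.

Now fix $c=\min\{1,\kappa c_1/(2c_2)\}$. This determines $A$ independently of $\lambda$ and $\theta$.

**Step 3.** *A monotone graph along a travelling profile.*

Put $\eta=\lambda c\le c$ and $p=j\kappa\eta-2\theta$. For large $\tau$, define
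$$\tau^-=\sqrt{\tau^2-2\kappa\eta},\qquad x(\tau)=\tau^p\Gamma_\tau,$$
$$g(\tau)=(1-2\kappa\eta\theta\tau^{-2})x(\tau^-)-\lambda Ax(\tau^-)-x(\tau).$$
The operator $\ell J$ is skew. So replacing $g(\tau)$ by $\tilde g(\tau)=g(\tau)+\lambda\ell Jx(\tau)$ changes none of the inner products below.

The function $\tau^{-p}\tilde g(\tau)(\tau+s)$ is smooth in $(1/\tau,s)$ up to $1/\tau=0$, with uniformly bounded support in $s$. Taylor's formula gives
$$\tilde g(\tau)=\kappa\eta\tau^{p-1}\Gamma'_\tau+\tau^{p-2}(\eta^2G-\eta cB\Gamma)_\tau+O(\tau^{p-3}),$$
and the $\tau$-derivative of the remainder is also $O(\tau^{p-3})$ in $H$. Consequently,
$$\langle g(\tau),x(\tau)\rangle=\tau^{2p-2}\big(\eta^2\langle G,\Gamma\rangle+O(1/\tau)\big)>0\tag{3.14}$$
for large $\tau$.

Let $\tau'=\tau+d$ with $0\le d\le3$. The first term of $\tilde g$ contributes exactly $-\kappa\eta(\tau\tau')^{p-1}dk'(d)$ to the next inner product. By (3.13) and the choice of $c$,
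$$\begin{aligned}&\langle g(\tau')-g(\tau),x(\tau')-x(\tau)\rangle\\&\quad=\tau^{2p-2}\big[-\kappa\eta dk'(d)+\eta^2\Phi_G(d)-\eta c\Phi_{B\Gamma}(d)+O(d^2/\tau)\big]\\&\quad\ge\tfrac12c_3\eta^2d^2\tau^{2p-2}\end{aligned}\tag{3.15}$$
for large $\tau$. If $d>3$, the supports at $\tau$ and $\tau'$ are disjoint. The inner product is then the sum of two positive terms (3.14).

Thus, for some $\tau_*$, the pairs $(x(\tau),g(\tau)/\lambda)$ with $\tau\ge\tau_*$, together with $(0,0)$, form a monotone set. Its range is bounded, since $g(\tau)=O(\tau^{p-1})$ and $p<1$. For (a), we use this set with $j=1$.

For (b), take $j=\theta=p=0$. Add $\delta\sin(\log\tau)e$ to $x(\tau)$, where $e$ is a unit vector supported on the negative half-line. This adds to $g(\tau)$ a multiple of $e$ of size $O(\delta\tau^{-2})$, with derivative $O(\delta\tau^{-3})$. The inner product in (3.15) changes by $O(\delta^2d^2\tau^{-4})$. The inner product in (3.14), and those with $d>3$, change by $O(\delta^2\tau^{-2})$. So the set remains monotone for small $\delta>0$.

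**Step 4.** *Realization as an equilibrium problem.*

Extend the set to a maximal monotone operator $M_0$. Let $D$ be a closed ball, centred at $0$ and of radius $r$, containing the range of the original set. Then
$$M=(M_0^{-1}+\partial\iota_D)^{-1}$$
is another maximal monotone extension. Its range lies in $D$, so its domain is $H$.

In the spirit of Krauss [19], define
$$f(x,y)=\sup\Big\{\sum_i\nu_i\langle g_i,y-w_i\rangle-r\Big\|x-\sum_i\nu_iw_i\Big\|\Big\},$$
where the supremum is over finite probability vectors $\nu$ and pairs $g_i\in Mw_i$. Clearly $f(x,y)\ge\langle g,y-x\rangle$ for $g\in Mx$. Any candidate for $f(x,y)$, added to any candidate for $f(y,x)$, is at most
$$-\sum_{i,i'}\nu_i\nu'_{i'}\langle g_i-g'_{i'},w_i-w'_{i'}\rangle\le0.$$
Thus (H2) holds and $|f(x,y)|\le r\|x-y\|$. This gives (H1), and also (H5) with $y=x$.

The function $f$ is Lipschitz in each variable and convex in $y$. Mixing two finite families shows that it is concave in $x$. This gives (H3) and (H4). The monotone operator associated with $f$ contains $M$, and hence equals $M$.

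Put $\tau_n=\sqrt{2\kappa\eta n}$. Then $\tau_{n+1}^-=\tau_n$ and $\alpha_n=2\kappa\eta\theta\tau_{n+1}^{-2}$. So $x_n=x(\tau_n)$ satisfies (1.2) for all large $n$. Define the finitely many earlier terms backwards, by choosing $g\in Mx_{n+1}$ and solving
$$(1-\alpha_n)x_n-\lambda Ax_n=x_{n+1}+\lambda g.$$
The contraction principle applies because $\lambda L_0<1/2\le1-\alpha_n$.

In case (a), for large $n$ we have $\|x_n\|=\tau_n^p\|\Gamma\|$ and $\|v_n\|\sim\kappa\eta\tau_n^{p-1}\|\Gamma'\|$. The assertion follows with $c_0=\kappa c/(2L_0)$. In case (b), the orbit is bounded, and $\langle x_n,e\rangle=\delta\sin(\log\tau_n)$ for large $n$, which has no limit. ∎

**Theorem 3.4.** *Let $A:H\to H$ be monotone and Lipschitz. The following are equivalent.*

*(i) $A\in\mathcal P(L)$ for some $L$.*

*(ii) For all sufficiently small $\lambda>0$, algorithm (1.2) with $\theta=1$ converges strongly for every solvable problem (1.1) and all $x_1,u$.*

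*(iii) For all sufficiently small $\lambda>0$, algorithm (1.2) with $\theta=0$ satisfies $x_{n+1}-x_n\to0$ for every solvable problem (1.1) and every $x_1$.*

*Proof.* By Theorems 3.1 and 3.2, (i) implies (ii) and (iii).

Suppose that (i) fails, and let $\lambda\operatorname{Lip}A<1/2$. Since $A\notin\mathcal P(1/\lambda)$, there are a plane $C$ and a point $z\in C$ at which the planar field is differentiable and $\operatorname{curl}^2>4\lambda^{-1}\operatorname{div}$. Let $D$ be its Jacobian there. Monotonicity gives $\det D\ge\operatorname{curl}^2/4$. Hence $D$ is invertible and $\det(I-\lambda D)>1$. Any real eigenvalue of $I-\lambda D$ lies in $[1/2,1]$. Its eigenvalues must therefore be nonreal, with modulus greater than one.

Take $f=0$, $\varphi=-\langle Az,\cdot\rangle$, $u=z$ and $x_1\in C\setminus\{z\}$. In coordinates centred at $z$, the algorithm becomes
$$x_{n+1}=(1-\alpha_n)x_n-\lambda F(x_n),$$
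where $F$ is monotone, $F(0)=0$ and $F'(0)=D$. No iterate is zero, since $\lambda\operatorname{Lip}F<1-\alpha_n$. In a suitable norm, $I-\lambda D$ multiplies all lengths by a factor greater than one. Thus $x_n\not\to0$.

Suppose that $v_n\to0$. Then $x_n=o(n)$, and so $F(x_n)\to0$. If a subsequence tended to infinity with limiting direction $\xi$, monotonicity would give $\langle F(w),\xi\rangle\le0$ for all $w$. This contradicts the invertibility of $D$. So the orbit is bounded, and its cluster points are zeros of $F$. The zero set is convex and has $0$ as an isolated point. Hence $x_n\to0$, a contradiction. Both (ii) and (iii) therefore fail. ∎

**Remark 3.1.** The results compare with Theorem CHW as follows.

(i) For algorithm (1.2), inverse-strong monotonicity is replaced by a condition that is necessary and sufficient in the sense of Theorem 3.4.

(ii) Strong convergence extends to this class, but weak convergence without an anchor does not. For $0<\theta<c_0\lambda L$, the weights decrease to zero and are not summable, yet the iterates can be unbounded.

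(iii) Unlike [1], we require $A$ to be defined on all of $H$, keep the step constant, and place the anchor inside the resolvent. The constants $c_0,K,\varepsilon_0$ and the last-iterate exponent in Theorem 3.2 have not been optimized.

For a strongly monotone Lipschitz mapping, the classical contraction argument gives an iteration count quadratic in the condition number. Within $\mathcal P(L)$, the dependence is almost linear, in every dimension.

**Corollary 3.1.** *Let $A\in\mathcal P(L)$ be $\sigma$-strongly monotone, and let $z$ be the solution of (1.1). Put $\kappa=L/\sigma$, $\theta=0$ and $\lambda=\varepsilon_0/(L\log(e\kappa))$. Then there is an integer $m\lesssim\kappa\log(e\kappa)$ such that*
$$\|x_n-z\|\lesssim2^{-n/m}\|x_1-z\|.$$

*Proof.* Let $m=\lceil K'\kappa\log(e\kappa)\rceil$ with $K'\ge1$. Then $m^{K\lambda L}\lesssim(K')^{1/16}$ and $\lambda\sigma m\ge\varepsilon_0K'$. For a large absolute $K'$, (3.12) gives an index $j\le m$ with $\|x_j-z\|\le\frac12\|x_1-z\|$. It also bounds the earlier errors by an absolute multiple of $\|x_1-z\|$. The iteration is autonomous, so the argument can be repeated from $x_j$. ∎

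Finally, we return to the common solution problem of [1]. No convergence assumption on the nonexpansive family is needed, although each step uses the whole family.

**Corollary 3.2.** *Let $A,B:H\to H$ satisfy $A+B\in\mathcal P(L)$, and let $S_i:C\to C$, $i\ge1$, be nonexpansive. Suppose that the set $\Omega$ of their common fixed points which solve (1.1) for $A+B$ is nonempty. Put*
$$\widetilde A=A+B+\sum_{i\ge1}2^{-i}(I-S_iP_C).$$
*If $0<\lambda(L+2)\le\varepsilon_0$ and $\theta=1$, then algorithm (1.2) for $\widetilde A$ converges strongly to $P_\Omega u$.*

*Proof.* The series defines a $\frac12$-inverse-strongly monotone mapping, so $\widetilde A\in\mathcal P(L+2)$. Every point of $\Omega$ is a zero of $\widetilde A+M$. Conversely, let $x$ be such a zero and let $z\in\Omega$. Then $x\in C$, and monotonicity of $A+B+M$ gives
$$0\ge\sum_i2^{-i}\langle x-S_ix,x-z\rangle\ge\frac12\sum_i2^{-i}\|x-S_ix\|^2.$$
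Hence $x\in\Omega$. Apply Theorem 3.1. ∎
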